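\documentclass[aps,prd,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\dist}{\text{\textsc{Dist}}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\algo}{\texttt{ProjFGD}}

\begin{document}

\title{A short convergence proof for non-convex quantum state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Projected factored gradient descent estimates a low-rank density matrix by updating one of its factors. We give a short, self-contained proof of the local linear convergence theorem that Kyrillidis et al.\ stated for this algorithm. The gradient step and the projection are treated together, as multiplication by one Hermitian matrix, and the error is read off from an exact identity with three terms. We obtain the stated rate, with the stated step size, on a basin that is larger by the condition number of the state. We also show that the original single-step inequality is false for very large noise, and that the rate of convergence holds even then.
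\end{abstract}

\maketitle

\section{Introduction}

Quantum state tomography (QST) reconstructs the state of a device from measurements. A state of low rank is determined by a small fraction of its Pauli expectation values \cite{gross,liu}, but convex reconstruction methods still manipulate matrices whose size is exponential in the number of qubits. Kyrillidis, Kalev, Park, Bhojanapalli, Caramanis and Sanghavi \cite{source} reduce this cost by writing $\rho=AA^\dagger$ and running projected gradient descent on $A$. Their main theorem asserts that this method, \algo, converges linearly from any point near the solution.

The difficulty lies in the trace constraint. When it is active, the gradient step moves even an optimal factor, and the projection moves it back. An analysis that estimates the two motions separately has to recover this cancellation. The proof in \cite{source} does so through a projection inequality, a descent lemma, a lemma for a cross term, comparisons among three step sizes, and several results from earlier papers.

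In this work we keep the two motions together. The projection is a rescaling, so a whole iteration has the form $A^+=WA$ with $W$ Hermitian. Expanding two quadratic forms then expresses the new error as a sum of three terms. One has a favorable sign, one is bounded by the usual convexity estimate, and one is bounded by comparing two Rayleigh quotients. No estimate of the factored gradient in terms of the error is needed, and the same argument covers an active and an inactive constraint.

\section{Quantum state tomography setup}

Let $\rho_\star$ be an $n$-qubit density matrix of rank $r$, and let $d=2^n$. We write $\sigma_1\ge\dots\ge\sigma_r>0$ for its nonzero eigenvalues. The data are
\[
y=\M(\rho_\star)+e\in\mathbb{R}^m,\qquad (\M(\rho))_i=\sqrt{d/m}\,\tr(P_i\rho),
\]
where the $P_i$ are Pauli observables and $e$ is an error vector. (The prefactor is $d/\sqrt m$ if the $P_i$ are scaled to unit Frobenius norm.) We use only the following property of $\M$.

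\begin{definition}[Restricted Isometry Property (RIP)]
The map $\M$ has the $k$-RIP with constant $\delta_k\in[0,1)$ if every Hermitian $X$ of rank at most $k$ obeys
\[
(1-\delta_k)\fro{X}^2\le\|\M(X)\|_2^2\le(1+\delta_k)\fro{X}^2 .
\]
\end{definition}

Liu \cite{liu} proved that this holds with high probability for $m\ge c\,\delta_k^{-2}k2^nn^6$ independent uniformly random Pauli observables, where $c$ is an absolute constant. As in \cite{source}, this fact only supplies the hypothesis, and the convergence analysis is deterministic.

The least-squares estimator solves the convex program
\begin{equation}\label{eq:cvx}
\text{minimize}\quad f(\rho)=\tfrac12\|y-\M(\rho)\|_2^2\qquad\text{subject to}\quad\rho\succeq0,\ \ \tr\rho\le1 .
\end{equation}
Its gradient is the Hermitian matrix $\nabla f(\rho)=\M^\dagger(\M(\rho)-y)$.

\section{Projected Factored Gradient Descent algorithm}

\emph{The factored criterion:} Under the substitution $\rho=AA^\dagger$ of Burer and Monteiro \cite{bm}, the feasible set becomes $\C=\{A\in\mathbb{C}^{d\times r}:\fro{A}\le1\}$. Fix a factorization $\rho_\star=A_\star A_\star^\dagger$. It is unique up to a unitary matrix, so errors are measured as follows.

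\begin{definition}
For $A\in\mathbb{C}^{d\times r}$, let $\dist(A,A_\star)=\min_R\fro{A-A_\star R}$, where $R$ ranges over the $r\times r$ unitary matrices.
\end{definition}

\emph{The iteration:} With $\rho_t=A_tA_t^\dagger$ and $\Pi_\C$ the Euclidean projection onto $\C$, \algo\ computes
\begin{equation}\label{eq:iter}
A_{t+1}=\Pi_\C\big(A_t-\eta\nabla f(\rho_t)A_t\big).
\end{equation}
We abbreviate $\eps_t=\dist(A_t,A_\star)$.

\subsection{Initialization}

The theorem is local, and we take the starting point as given. Let $\delta$ be a $2r$-RIP constant of $\M$. The constant $\delta_{4r}$ used in \cite{source} is one valid choice. We assume
\begin{equation}\label{eq:init}
A_0\in\C,\qquad \eps_0\le\bar\eps:=\frac1{200}\cdot\frac{1-\delta}{1+\delta}\sqrt{\sigma_r}.
\end{equation}
The radius allowed in \cite{source} is at most $(\sigma_r/\sigma_1)\,\bar\eps$.

\subsection{Step size selection and theoretical guarantees}

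The step size and the rate are those of \cite[Theorem 5]{source}:
\begin{equation}\label{eq:step}
\eta=\frac1{128\big(\widehat L\|\rho_0\|_2+\|\nabla f(\rho_0)\|_2\big)},\qquad
\alpha=1-\frac{(1-\delta)\sigma_r}{550\big((1+\delta)\sigma_1+\|e\|_2\big)} .
\end{equation}
Here $\widehat L\in(1,2)$ is arbitrary, and $\|\cdot\|_2$ is the spectral norm when applied to a matrix.

\begin{theorem}[Local convergence rate for QST]\label{thm:qst}
Assume \eqref{eq:init} and \eqref{eq:step}, and let $\rho_\star$ be optimal for \eqref{eq:cvx}, as it always is when $e=0$.
\begin{enumerate}
\item[(i)] If $\|e\|_2\le300$, then for every $t\ge0$,
\begin{equation}\label{eq:main}
\dist(A_{t+1},A_\star)^2\le\alpha\,\dist(A_t,A_\star)^2 .
\end{equation}
In particular, every iterate satisfies any distance bound that $A_0$ satisfies.
\item[(ii)] For every $e$ and every $t\ge0$,
\[
\frac{\eps_{t+1}^2}{\fro{A_{t+1}}}\le\alpha\,\frac{\eps_t^2}{\fro{A_t}},
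\qquad\text{and hence}\qquad
\eps_t^2\le\frac{\alpha^t\eps_0^2}{\fro{A_0}}\le1.01\,\alpha^t\eps_0^2 .
\]
\end{enumerate}
\end{theorem}

The wording differs from that of \cite{source} in three places.

First, we state that $\rho_\star$ is optimal. This is assumed in Appendix A of \cite{source} and used in its proof. Without it, \eqref{eq:main} fails for arbitrarily small noise. Second, \cite{source} writes the step size as an upper bound, while its proof needs $\eta$ to be close to that bound. No fixed $\alpha<1$ can hold as $\eta\to0$, so we take equality.

Third, the bound on $\|e\|_2$ in (i) is new, and it cannot be removed: Section~\ref{sec:examples} gives a counterexample to \eqref{eq:main} with $\|e\|_2<3600$. For scale, the signal has norm $\|\M(\rho_\star)\|_2<\sqrt2$. Part (ii) shows that the rate $\alpha$ needs no such bound. For a normalized starting point it gives exactly $\eps_t^2\le\alpha^t\eps_0^2$.

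When the noise moves the optimum away from the true state, the same proof gives the following.

\begin{proposition}\label{prop:noise}
Assume \eqref{eq:init} and \eqref{eq:step}, but not the optimality of $\rho_\star$. Whenever $\eps_t\le\bar\eps$, we have $\eps_{t+1}^2\le\alpha\eps_t^2+\eta\|e\|_2^2$. If $\|e\|_2^2\le\frac12(1-\delta)\sigma_r\bar\eps^2$, then for every $t$,
\[
\eps_t\le\bar\eps\qquad\text{and}\qquad \eps_t^2\le\alpha^t\eps_0^2+\frac{2\|e\|_2^2}{(1-\delta)\sigma_r}.
\]
\end{proposition}

Both results are proved in Appendix~\ref{sec:theory}, where Theorem~\ref{thm:qst} is extended to general objectives.

\section{Related work}

The closest work is \cite{source} and its precursor by Park et al.\ \cite{park}. Both extend the unconstrained analysis of Bhojanapalli, Kyrillidis and Sanghavi \cite{bks}. We know of no other proof of the constrained theorem.

Zheng and Lafferty \cite{zl} and Tu et al.\ \cite{tu} treat unconstrained noiseless sensing by verifying a regularity condition for the factored gradient; see the survey \cite{clc}. More recently, Cheng \cite[Theorem 3.7]{cheng} proves a local rate for an unconstrained quadratic objective, and Cui and Xu \cite{cuixu} reduce the unconstrained iteration to a locally strongly convex one by adding a regularizer that leaves the update unchanged. If $e=0$, the projection in \eqref{eq:iter} can be discarded because it is non-expansive, and arguments of this kind already give a linear rate. Their exact contraction results assume a vanishing gradient at the solution, so they do not cover an active constraint.

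Chen and Wainwright \cite{cw} allow general convex constraints on the factor. They prove convergence up to a statistical tolerance, with a smaller step size and a higher power of the condition number in the rate. Proposition~\ref{prop:noise} is a statement of their type.

Several of our ingredients are known. Inequality \eqref{eq:convex} is the standard estimate for projected gradient descent \cite[Chapter 3]{bubeck}, and it also appears in \cite{bks,source}. The lower bound in \eqref{eq:E} is an elementary local form of a lemma of Tu et al.\ \cite{tu}, and it rests on the same symmetry of optimally aligned factors. The relation $SB=0$ below is complementary slackness. Multiplicative updates are familiar from maximum-likelihood tomography \cite{rehacek}, and Qin et al.\ \cite{qin} use a power method on the factor. What we add is the use of identity \eqref{eq:identity} for the entire projected step, and the comparison \eqref{eq:rayleigh}, which leads to the potential $\eps_t^2/\fro{A_t}$.

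\section{Single-qubit examples}\label{sec:examples}

Measure all four Pauli observables of one qubit, so that $\M$ is an isometry and $\delta=0$. Let $A_\star=(1,0)^\top$ and $e=\M(Z)$ with $Z$ Hermitian. Then $\nabla f(\rho)=\rho-\rho_\star-Z$ and $\|e\|_2=\fro Z$. Below, $c=\cos\theta$, $s=\sin\theta$ and $u=(c,s)^\top$ for a small angle $\theta>0$.

\emph{Optimality is needed.} Take $Z=-\lambda\rho_\star$ with any $\lambda>0$, and $A_0=A_\star$. Then $A_1=(1-\eta\lambda)A_\star$, so $\eps_1>0=\eps_0$.

\emph{A bound on the noise is needed in \eqref{eq:main}.} Take $Z=\lambda I$ with $\lambda=2500$. The state $\rho_\star$ is optimal, since $\tr\big(\nabla f(\rho_\star)(\rho-\rho_\star)\big)=\lambda(1-\tr\rho)\ge0$ for feasible $\rho$. Let $s=1/200$ and $A_0=cu$, so that $\eps_0=s=\bar\eps$. With $w=(s,-c)^\top$,
\[
A_0-\eta\nabla f(\rho_0)A_0=(1+\eta\lambda)c\,u+\eta c^2s\,w,\qquad \tfrac1{129}<\eta\lambda<\tfrac1{128}.
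\]
This vector has norm greater than one, and its direction is that of $u$ turned towards $A_\star$ by an angle at most $\eta s$. Since $\eta<1/320000=s^2/8$,
\[
\eps_1\ge2\sin(\theta/2)-\eta s=s\big(\sec(\theta/2)-\eta\big)\ge s\big(1+s^2/8-\eta\big)>\eps_0 .
\]
The argument in \cite{source} misses this case because of a sign. The proof of its descent lemma discards a multiple of $\fro{A_t}^2$ as non-negative. In terms of the scaling factor $\xi$ of the projection, the coefficient is $-(1-\xi)/64+O((1-\xi)^2)$, which is negative for $\xi$ just below one.

\emph{The auxiliary step size.} The appendix of \cite{source} replaces $\eta$ by
\[
\widehat\eta_t=\frac1{128\big(L\|\rho_t\|_2+\|Q_t\nabla f(\rho_t)\|_2\big)},
\]
where $Q_t$ projects onto the range of $A_t$ and $L$ is the smoothness constant, here $1$. This replacement also needs a bound on $\nabla f(\rho_\star)$. Take $Z=\operatorname{diag}(0,-\lambda)$ and $A_0=u$. Again $\rho_\star$ is optimal. The gradient step gives $(c,\,(1-\widehat\eta_0(1+\lambda))s)^\top$, and $\widehat\eta_0\to1/128$ as $\theta\to0$. Thus the error grows if $\lambda>255$ and $\theta$ is small.

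\section{Summary and conclusions}

The local convergence of \algo\ follows from one identity for the update $A\mapsto WA$. Near an optimum of rank $r$, the quantity $\eps_t^2/\fro{A_t}$ contracts at the rate stated in \cite{source} for every noise level. The squared distance contracts at that rate too, unless the noise is hundreds of times larger than the signal. The identity holds for any Hermitian $W$, so it may also be useful for other constraints whose projections act by Hermitian matrices, such as Schatten-norm balls.

\appendix
\section{Theory}\label{sec:theory}

\noindent\textbf{Notation.} We use the real inner product $\ip XY=\operatorname{Re}\tr(X^\dagger Y)$. For Hermitian $H$ we have $\ip{HX}{Y}=\ip X{HY}$ and $\ip{HX}X=\ip H{XX^\dagger}$.

\subsection{Problem generalization and definitions}

Let $f$ be a real differentiable function on the Hermitian $d\times d$ matrices, and let $\C=\{A\in\mathbb{C}^{d\times r}:\fro A^2\le\omega\}$ for some $\omega>0$.

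\begin{assumption}\label{as:f}
There are $0<\mu\le L$ such that, for all $\rho,\zeta\succeq0$ of rank at most $r$,
\begin{gather}
\tfrac\mu2\fro{\zeta-\rho}^2\le f(\zeta)-f(\rho)-\ip{\nabla f(\rho)}{\zeta-\rho}\le L\fro{\zeta-\rho}^2,\label{eq:H1}\\
\|\nabla f(\zeta)-\nabla f(\rho)\|_2\le L\fro{\zeta-\rho}.\label{eq:H2}
\end{gather}
\end{assumption}

\begin{assumption}\label{as:opt}
The rank-$r$ matrix $\rho_\star=A_\star A_\star^\dagger$ minimizes $f$ over $\{\rho\succeq0:\tr\rho\le\omega\}$.
\end{assumption}

These assumptions include the objectives and constraints of \cite[Theorem 11]{source}. There, $f$ is convex and satisfies the lower bound in \eqref{eq:H1}, and \eqref{eq:H2} holds with the Frobenius norm on the left. The upper bound in \eqref{eq:H1} follows, because convexity bounds the middle expression by $\ip{\nabla f(\zeta)-\nabla f(\rho)}{\zeta-\rho}$.

The set $\C$ in that theorem is compact and convex, and its projection multiplies each input by a scalar. Such a set is a ball about the origin: the gradient $2(V-\Pi_\C V)$ of the squared distance to $\C$ is radial, so that distance is constant on spheres. The convex feasible set for $\rho$ contains $AA^\dagger$ for all $A\in\C$, hence contains $\{\rho\succeq0:\tr\rho\le\omega\}$. The faithfulness hypothesis of \cite{source} gives $A_\star\in\C$, so Assumption~\ref{as:opt} holds.

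Throughout, put
\[
G_\star=\nabla f(\rho_\star),\qquad g=\|G_\star\|_2,\qquad b=\fro{A_\star},\qquad \bar\eps=\frac{\mu\sqrt{\sigma_r}}{200L}.
\]
Note that $b^2\ge\sigma_1$, and that $\dist(A,A_\star)\le2\bar\eps$ implies $0.99\,b\le\fro A\le1.01\,b$.

\subsection{Generalized theorem}

\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{as:f} and~\ref{as:opt} hold, with $A_0\in\C$ and $\eps_0\le\bar\eps$. Run \eqref{eq:iter} with step sizes $\eta_t$ that satisfy
\begin{equation}\label{eq:window}
30(L\sigma_1+g)\le1/\eta_t\le275L\sigma_1+128g
\end{equation}
whenever $\eps_t\le2\bar\eps$. Let $\alpha_\star=1-\mu\sigma_r/(550L\sigma_1+256g)$. Then, for every $t\ge0$:
\begin{enumerate}
\item[(i)] $\eps_{t+1}^2\le\alpha_\star\eps_t^2$, provided that $g\le300Lb^2$;
\item[(ii)] $\eps_{t+1}^2/\fro{A_{t+1}}\le\alpha_\star\,\eps_t^2/\fro{A_t}$, with no restriction on $g$.
\end{enumerate}
\end{theorem}

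\subsection{Proof of Theorem \ref{thm:gen}}

Both parts follow from one lemma, proved in the next subsection.

\begin{lemma}[Descent lemma]\label{lem:descent}
Let Assumptions~\ref{as:f} and~\ref{as:opt} hold. Let $A\in\C$ satisfy $\dist(A,A_\star)\le2\bar\eps$, and let $0<\eta\le1/(30(L\sigma_1+g))$. Put $A^+=\Pi_\C(A-\eta\nabla f(AA^\dagger)A)$ and $q=\fro{A^+}/\fro A$. Then $q\le\frac{31}{30}$ and
\[
\dist(A^+,A_\star)^2\le(q-0.9\,\eta\mu\sigma_r)\,\dist(A,A_\star)^2-\tfrac34\fro{A^+-A}^2 .
\]
\end{lemma}

Write $\beta=\eta_t\mu\sigma_r$. By \eqref{eq:window}, $1-\beta/2\le\alpha_\star$.

(i) Suppose inductively that $\eps_t\le\bar\eps$. We have $q\le1+\fro{A_{t+1}-A_t}/\fro{A_t}$. The lemma and the inequality $xz-\frac34x^2\le\frac13z^2$ therefore give
\[
\eps_{t+1}^2\le\Big(1-0.9\beta+\frac{\eps_t^2}{3\fro{A_t}^2}\Big)\eps_t^2 .
\]
Since $1/\eta_t\le(275+128\cdot300)Lb^2\le200^2Lb^2$, we have $\eps_t^2\le\mu\sigma_r/(200^2L)\le\beta b^2$. The fraction is thus at most $0.4\beta$, which proves (i).

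(ii) As $q\le\frac{31}{30}$, we have $q-0.9\beta\le q(1-\beta/2)$. So the lemma gives (ii) at every step with $\eps_t\le2\bar\eps$. If this condition holds up to time $t$, then multiplying the inequalities gives
\[
\eps_{t+1}^2\le\frac{\fro{A_{t+1}}}{\fro{A_0}}\,\eps_0^2\le\frac{31}{30}\cdot\frac{1.01}{0.99}\,\bar\eps^2<(2\bar\eps)^2 .
\]
Hence it holds for all $t$. \qed

\subsection{Proof of Lemma \ref{lem:descent}}

Let $B=A_\star R$ be a factor of $\rho_\star$ nearest to $A$, and write
\[
\rho=AA^\dagger,\quad \rho^+=A^+(A^+)^\dagger,\quad G=\nabla f(\rho),\quad \Delta=A-B,\quad D=A^+-A,\quad E=\rho-\rho_\star .
\]

\emph{Preliminary bounds.} The optimal $R$ is a unitary polar factor of $A_\star^\dagger A$. Hence $B^\dagger A$ and $B^\dagger\Delta$ are Hermitian, and
\[
\fro{B\Delta^\dagger+\Delta B^\dagger}^2=2\fro{\Delta B^\dagger}^2+2\fro{B^\dagger\Delta}^2\ge2\sigma_r\fro\Delta^2 .
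\]
Since $E=B\Delta^\dagger+\Delta B^\dagger+\Delta\Delta^\dagger$ and $\fro\Delta\le\sqrt{\sigma_r}/100$, the triangle inequality gives
\begin{equation}\label{eq:E}
1.4\sqrt{\sigma_r}\,\fro\Delta\le\fro E\le\sigma_1/40 .
\end{equation}
By \eqref{eq:H2}, $\eta\|G\|_2\le\eta(g+L\fro E)\le\frac1{30}$. The gradient step thus increases the norm of $A\in\C$ by a factor of at most $\frac{31}{30}$, and the projection multiplies by some $\xi\in[\frac{30}{31},1]$. Consequently
\[
A^+=WA,\qquad W=\xi(I-\eta G),\qquad \tfrac{29}{31}I\preceq W\preceq\tfrac{31}{30}I .
\]
In particular $q\le\frac{31}{30}$.

\emph{The identity.} Expand both quadratic forms below and use $WA=A^+$. The terms $\ip{WA}A$ cancel, leaving
\[
\ip{W\Delta}\Delta-\ip{WD}D=2\ip{A^+}{A^+-B}-\ip W{\rho^+-\rho_\star}.
\]
As $2\ip{A^+}{A^+-B}=\fro{A^+-B}^2+\tr(\rho^+-\rho_\star)$, this says
\begin{equation}\label{eq:identity}
\boxed{\ \fro{A^+-B}^2=\ip{W\Delta}\Delta-\ip{WD}D-\ip{I-W}{\rho^+-\rho_\star}.\ }
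\end{equation}
For the middle term we already have $\ip{WD}D\ge\frac{29}{31}\fro D^2$.

\emph{The first term.} Let $v$ be a unit eigenvector for the least eigenvalue $\lambda$ of $G_\star$, and put $S=G_\star-\lambda I\succeq0$. The matrix $b^2vv^\dagger$ is feasible, so first-order optimality gives
\[
0\le\ip{G_\star}{b^2vv^\dagger-\rho_\star}=-\ip{SB}B .
\]
Hence $SB=0$, and so $\ip{S\Delta}\Delta=\ip{SA}A\ge0$. Since $\fro\Delta\le\fro A$, the Rayleigh quotient of $S$ is at least as large at $\Delta$ as at $A$. Now $W$ is a multiple of $I$, minus $\xi\eta S$, minus the matrix $\xi\eta(G-G_\star)$, whose spectral norm is at most $\xi\eta L\fro E$. Therefore
\begin{equation}\label{eq:rayleigh}
\ip{W\Delta}\Delta\le\Big(\frac{\ip{WA}A}{\fro A^2}+2\xi\eta L\fro E\Big)\fro\Delta^2\le\big(q+2\xi\eta L\fro E\big)\fro\Delta^2 ,
\end{equation}
by Cauchy--Schwarz in the last step. For $\Delta=0$ the bound is trivial.

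\emph{The last term.} We have $I-W=(1-\xi)I+\xi\eta G$. Either $\xi=1$, or $\tr\rho^+=\omega\ge\tr\rho_\star$. In both cases
\[
\ip{I-W}{\rho^+-\rho_\star}\ge\xi\eta\ip G{\rho^+-\rho_\star}.
\]
Apply the lower bound in \eqref{eq:H1} with $\zeta=\rho_\star$ and the upper bound with $\zeta=\rho^+$. Subtracting gives
\begin{equation}\label{eq:convex}
\ip G{\rho^+-\rho_\star}\ge f(\rho^+)-f(\rho_\star)+\tfrac\mu2\fro E^2-L\fro{\rho^+-\rho}^2 .
\end{equation}
Here $f(\rho^+)\ge f(\rho_\star)$ by optimality. Also $\rho^+-\rho=A^+D^\dagger+DA^\dagger$ and $\|A\|_2\le1.01\sqrt{\sigma_1}$, so $\fro{\rho^+-\rho}\le2.1\sqrt{\sigma_1}\fro D$. As $\eta L\sigma_1\le\frac1{30}$, it follows that $\xi\eta L\fro{\rho^+-\rho}^2\le0.15\fro D^2$.

\emph{Conclusion.} Insert the three bounds in \eqref{eq:identity}. Since $\frac{29}{31}-0.15>\frac34$,
\[
\fro{A^+-B}^2\le q\fro\Delta^2-\tfrac34\fro D^2-\xi\eta\fro E\Big(\tfrac\mu2\fro E-2L\fro\Delta^2\Big).
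\]
From $\fro\Delta\le2\bar\eps$ and \eqref{eq:E} we get $2L\fro\Delta^2\le\frac{\mu}{50}\sqrt{\sigma_r}\fro\Delta\le\frac\mu{70}\fro E$. By \eqref{eq:E} again, the last subtracted quantity is at least
\[
\tfrac{30}{31}\big(\tfrac12-\tfrac1{70}\big)(1.4)^2\,\eta\mu\sigma_r\fro\Delta^2\ge0.9\,\eta\mu\sigma_r\fro\Delta^2 .
\]
Finally, $\dist(A^+,A_\star)\le\fro{A^+-B}$. \qed

\subsection{Proof of Theorem \ref{thm:qst}}\label{sec:qstproof}

Take $\mu=1-\delta$, $L=1+\delta$ and $\omega=b=1$. The middle expression in \eqref{eq:H1} equals $\frac12\|\M(\zeta-\rho)\|_2^2$, so the RIP gives \eqref{eq:H1}. For a unit vector $v$ and $z\in\mathbb{R}^m$,
\[
|v^\dagger\M^\dagger(z)v|=|\ip z{\M(vv^\dagger)}|\le\sqrt L\,\|z\|_2 .
\]
The choice $z=\M(\zeta-\rho)$ gives \eqref{eq:H2}, and the choice $z=e$ gives $g\le\sqrt L\|e\|_2$. As $1\le L<2$, we have $\alpha_\star\le\alpha$, and $\|e\|_2\le300$ implies $g\le300L$.

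It remains to check the step size. By \eqref{eq:E} and \eqref{eq:H2}, $\|\rho_0\|_2$ is within $\sigma_1/40$ of $\sigma_1$, and $\|\nabla f(\rho_0)\|_2$ is within $L\sigma_1/40$ of $g$. Since $L/2\le\widehat L\le2L$,
\[
59L\sigma_1+128g\le1/\eta\le266L\sigma_1+128g .
\]
Thus \eqref{eq:window} holds and Theorem~\ref{thm:gen} applies. The last bounds in (ii) use $\fro{A_t}\le1$ and $\fro{A_0}\ge0.995$. \qed

\medskip
This check of the step size works for any $f$ under Assumption~\ref{as:f} and any $\widehat L\in[L/2,2L]$. Applied at time $t$, it also gives $124L\sigma_1\le1/\widehat\eta_t\le135L\sigma_1+128g$. So Theorem~\ref{thm:gen} covers the auxiliary step size of \cite[Theorem 11]{source} when $g\le3L\sigma_1$. By the last example of Section~\ref{sec:examples}, that step size requires some bound of this form.

\subsection{Proof of Proposition \ref{prop:noise}}

The checks of Assumption~\ref{as:f} and of \eqref{eq:window} above do not use optimality, and the proof of Lemma~\ref{lem:descent} uses it twice. In \eqref{eq:convex}, use instead $f(\rho^+)-f(\rho_\star)\ge-f(\rho_\star)=-\frac12\|e\|_2^2$. In place of \eqref{eq:rayleigh}, use $W\preceq(1+\eta g+\xi\eta L\fro E)I$. With $\beta=\eta\mu\sigma_r$, the rest of that proof gives
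\[
\eps_{t+1}^2\le(1+\eta g-0.9\beta)\eps_t^2+\tfrac\eta2\|e\|_2^2 .
\]
Now $g\eps_t^2\le\sqrt L\|e\|_2\eps_t^2\le\frac12\|e\|_2^2+\frac12L\eps_t^4$, and $L\eps_t^2\le\mu\sigma_r/200^2$. Hence
\[
\eps_{t+1}^2\le(1-\beta/2)\eps_t^2+\eta\|e\|_2^2,\qquad 1-\beta/2\le\alpha .
\]
Under the stated bound on $e$ we have $\eta\|e\|_2^2\le\beta\bar\eps^2/2$, so the condition $\eps_t\le\bar\eps$ is preserved. Summing the geometric series gives the last claim. \qed

\end{document}
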